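\documentclass[journal,letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bD}{\boldsymbol{\Delta}}

\title{A Cascade Proof of the Jump Formula for Link Failures in
Directed Networks of LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Rahimian and Preciado on link
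failures in a weighted, directed network of identical multi-input
multi-output LTI systems with sufficiently smooth inputs. The theorem
says that the output derivatives of a node have no jumps below the
order $(\delta+1)r$, and it gives the jump at that order, which may be
zero. Here $r$ is the least relative degree of an agent, and $\delta$
is the distance from the head of the failed link to the node. The
original argument uses Laplace transforms and contour integration. We
instead form $\delta+1$ weighted sums of the states and observe that
they obey the equations of a series connection of identical blocks. The
jump is then read off from one Markov parameter. The formula printed in
the arXiv version of the theorem needs three corrections, which we make
and show to be necessary. For smooth inputs, the same argument handles
any abrupt change of the weights. It either rules out all jumps or gives
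the exact order of the first one, provided that the state at the time of
the change lies outside a proper subspace.
\end{abstract}

\section{Introduction}

Fault Detection and Isolation (FDI) in a networked system often has to
rely on measurements taken far from the fault. It is therefore useful to
know how a local failure shows itself at a remote sensor. For networks
of identical LTI agents, Rahimian and Preciado \cite{RP} answer this
question in terms of jumps in the output derivatives: each agent on the
way from a failed link to a sensor postpones the first jump by at least
its relative degree. Their detection, isolation and sensor placement
procedures are built on this result, \cite[Theorem~1]{RP}.

The proof in \cite{RP} expands the resolvent of the network in a series
of Kronecker products. It then represents the Laplace transform of the
fault signal by a contour integral, exchanges a limit with that
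integral, and applies the initial value theorem. We know of no other
earlier proof at this generality. For single integrators, the same
authors work in the time domain \cite{RPagree,RPlinear,RPint}; the
proofs in \cite{RPlinear,RPint} compare powers of the healthy and faulty
system matrices by partitioning sets of walks. The underlying relation
between distance and relative degree is studied by Briegel et al.\
\cite{Briegel} for consensus networks, and Herman et al.\ \cite{Herman}
compute node-to-node transfer functions for higher-order single-input
single-output (SISO) agents. Zelazo and Faulwasser
\cite[Proposition~2]{ZF} establish the relation for nonlinear SISO
agents on undirected graphs, by an induction over levels assigned to the
state variables. In \cite{Zhang}, Zhang et al.\ characterize the generic
detectability of topology failures through distances and powers of a
subsystem transfer matrix.

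Our objective is an elementary proof of the theorem of \cite{RP} in its
full generality. The proof rests on one observation. If $G$ is the
adjacency matrix and node $p$ is observed, then the sums
$\bz_l=\sum_q[G^l]_{pq}\bx_q$ of the agents' states form a cascade, in
which $\bz_{l+1}$ drives $\bz_l$. The fault first enters at the stage
whose index is its distance from the sensor, or at a later one. The
theorem thus reduces to the meaning of relative degree for a single
system. No signal is Laplace transformed, the network resolvent is not
needed, and there is no partition of walks or induction over the graph.

The ingredients are classical. Taking linear combinations of identical
agents is the device behind the modal decompositions of Pecora and
Carroll \cite{PC} and of Fax and Murray \cite{FM}. In place of their
spectral coordinates we use the rows of the observability matrix of $G$
with output at node $p$. The representation of a failure by an input is
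taken from \cite{RP}, and Lemma~\ref{lem:markov} below is the textbook
computation behind the notion of relative degree \cite{Kailath,Isidori}.
Our contribution is to combine them into a short proof.

Section~\ref{sec:pre} fixes the notation and the model.
Section~\ref{sec:main} states the theorem, explains the corrections to
its printed form, and extends it to general changes of the weights.
Examples follow in Section~\ref{sec:examples} and conclusions in
Section~\ref{sec:conc}. The proofs are collected in the Appendix.

\section{Preliminaries and Problem Statement}\label{sec:pre}

Vectors are written in boldface, $\be_q$ is the $q$-th standard basis
vector of $\mathbb{R}^N$, and $[M]_{pq}$ is an entry of the matrix $M$.
The $k$-th time derivative of $\by$ is $\by^{(k)}$. The time of failure
is $t_f$, and
\[
\jump{\mathbf{f}}:=\mathbf{f}(t_f^+)-\mathbf{f}(t_f^-)
\]
is the jump of a signal $\mathbf{f}$ that has one-sided limits there.
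The symbol $O(\cdot)$ refers to $s\to\infty$. The \emph{least relative
degree} of a nonzero rational matrix $T(s)$ is the least relative degree
of its nonzero entries, that is, the largest integer $\rho$ with
$T(s)=O(s^{-\rho})$.

\subsection{Weighted Digraphs}

Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a digraph on the nodes
$\nu_1,\dots,\nu_N$. Its adjacency matrix $G=[g_{qh}]$ may be any real
matrix with $g_{qh}=0$ whenever $(\nu_h,\nu_q)\notin\mathcal{E}$. Binary
weights are a special case, and self-loops are allowed. The distance
$\dist(\nu_i,\nu_p)$ is the least length of a directed walk from $\nu_i$
to $\nu_p$. It is zero if $i=p$ and infinite if there is no such walk.
The largest distance is $\diam(\mathcal{G})$.

The only property of the graph that we need is
\begin{equation}\label{eq:walk}
[G^l]_{pi}=0\quad\text{for }0\le l<\dist(\nu_i,\nu_p).
\end{equation}
For $l=0$ this holds because $p\ne i$. For $l\ge1$ the entry is a sum of
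products $g_{pq_1}g_{q_1q_2}\cdots g_{q_{l-1}i}$, and a nonzero product
would exhibit a walk of length $l$ from $\nu_i$ to $\nu_p$.

\subsection{Jumps in a Single System}

\begin{lemma}[Input Jumps and Relative Degree]\label{lem:markov}
Let $k\ge1$. In a neighborhood of $t_f$, let $\bxi$ be continuous and
satisfy
\begin{equation}\label{eq:single}
\dot{\bxi}=F\bxi+K\bu+\bv\quad(t\ne t_f),\qquad \by=L\bxi,
\end{equation}
where $F,K,L$ are constant matrices, $\bv$ is of class $C^{k-1}$, and
$\bu$ has one-sided limits at $t_f$. If
$T(s):=L(sI-F)^{-1}K=O(s^{-k})$, then $\by^{(k)}$ has one-sided limits
at $t_f$, and
\[
\jump{\by^{(k)}}=\Big(\lim_{s\to\infty}s^kT(s)\Big)\jump{\bu}.
\]
\end{lemma}

\subsection{Network Model}

Each node carries a copy of the same system, with state
$\bx_q\in\mathbb{R}^d$, output $\by_q=C\bx_q\in\mathbb{R}^o$ and
exogenous input $\bw_q\in\mathbb{R}^m$. As in \cite{RP}, the healthy
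network obeys
\begin{equation}\label{eq:network}
\dot{\bx}_q=A\bx_q+B\Big(\sum_{h=1}^N g_{qh}\Gamma\by_h+\bw_q\Big),
\end{equation}
where $\Gamma\in\mathbb{R}^{m\times o}$ is the inner-coupling matrix.
The transfer matrix of an agent is $H(s)=C(sI-A)^{-1}B$. We assume that
$H\not\equiv0$ and denote its least relative degree by $r\ge1$. The
problem is to determine the jumps
\[
\bD_{p,k}(t_f):=\jump{\by_p^{(k)}}
\]
caused by a failure at an interior point $t_f$ of the time interval. The
states are continuous at $t_f$, so $\bD_{p,0}(t_f)=\mathbf{0}$ and we
may take $k\ge1$.

\section{Output Jumps Caused by Failures}\label{sec:main}

We first write the healthy and the faulty dynamics as one equation. We
then state the jump formula for a single link, followed by its extension
to other changes of the weights.

\subsection{The Failure as an Input}

When the link $(\nu_j,\nu_i)$ fails, $g_{ij}$ is replaced by zero for
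$t>t_f$. Let $\theta(t)$ equal $0$ for $t<t_f$ and $1$ for $t>t_f$, and
let $G$ continue to denote the healthy weights. For $t\ne t_f$ we have
\begin{equation}\label{eq:faulty}
\begin{split}
\dot{\bx}_q={}&A\bx_q+B\bw_q\\
&+B\Gamma C\Big(\sum_{h=1}^N g_{qh}\bx_h-g_{ij}[I]_{qi}\,\theta\,\bx_j\Big).
\end{split}
\end{equation}
The last term is the fault-replicant input of \cite{RP}, and the factor
$[I]_{qi}$ confines it to node $\nu_i$.

\subsection{The Jump Formula for a Single Link}

\begin{theorem}[Jump Formula; {\cite[Theorem~1]{RP}}, corrected]
\label{thm:main}
Let the link $(\nu_j,\nu_i)$ of the network \eqref{eq:network} fail at
time $t_f$, and let $\delta=\dist(\nu_i,\nu_p)$ in the healthy digraph.
Let $k\ge1$, and suppose that all inputs $\bw_q$ are of class $C^{k-1}$
near $t_f$. If $k<(\delta+1)r$, then $\bD_{p,k}(t_f)=\mathbf{0}$. If
$k=(\delta+1)r$, then
\begin{equation}\label{eq:main}
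\bD_{p,k}(t_f)=-g_{ij}\,[G^{\delta}]_{pi}\,Q\,C\,\bx_j(t_f),
\end{equation}
where $Q:=\lim_{s\to\infty}s^k[H(s)\Gamma]^{\delta+1}$.
\end{theorem}

\begin{remark}
The hypothesis in \cite{RP} is that the inputs have
$(\diam(\mathcal{G})+1)r$ derivatives. Since
$\delta\le\diam(\mathcal{G})$, it implies ours for every
$k\le(\delta+1)r$. The case $\delta=\infty$ is included in the theorem.
Since $s^rH(s)\to CA^{r-1}B$, we also have
$Q=(CA^{r-1}B\Gamma)^{\delta+1}$.
\end{remark}

\begin{remark}\label{rem:corrections}
The arXiv version of \cite{RP} prints the right-hand side of
\eqref{eq:main} as $g_{ij}[G^k]_{pi}Q\Gamma C\bx_j(t_f)$, with the same
$Q$. That expression is false as it stands. The sign must be negative,
the power of $G$ must be $\delta$, and the extra factor $\Gamma$ must be
removed; indeed, $Q\Gamma$ is not defined unless $m=o$.
Example~\ref{ex:two} shows that each change is necessary. The assertion
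about the orders $k<(\delta+1)r$ is unaffected. For single integrators,
\eqref{eq:main} agrees with the constant in \cite[Corollary~1]{RPint}.
\end{remark}

\subsection{General Changes of the Weights}

Suppose now that $G$ is replaced by $G+E$ for $t>t_f$, where $E$ is any
real $N\times N$ matrix. This covers simultaneous failures of several
links, and failures that also alter the diagonal of a Laplacian. Let $n$
be the least integer $l\ge0$ for which the $p$-th row of $G^lE$ is
nonzero, with $n=\infty$ if there is none. For finite $n$, put
\[
T(s):=[H(s)\Gamma]^{n+1}C.
\]

\begin{theorem}[Exact Order of the First Jump]\label{thm:general}
Suppose that the inputs are infinitely differentiable near $t_f$. If
$n=\infty$ or $T\equiv0$, then $\bD_{p,k}(t_f)=\mathbf{0}$ for all $k$.
Otherwise, let $\rho$ be the least relative degree of $T$. Then
$\bD_{p,k}(t_f)=\mathbf{0}$ for $k<\rho$, and
\[
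\bD_{p,\rho}(t_f)=\Big(\lim_{s\to\infty}s^\rho T(s)\Big)
\sum_{h=1}^N[G^nE]_{ph}\,\bx_h(t_f).
\]
This jump is nonzero unless $(\bx_1(t_f),\dots,\bx_N(t_f))$ lies in a
fixed proper subspace of $\mathbb{R}^{Nd}$.
\end{theorem}

\begin{remark}
A single failure corresponds to $E=-g_{ij}\be_i\be_j^T$. If all edges
have positive weights, then $n=\delta$, whereas cancellations among
signed weights can give $n>\delta$. The condition $T\not\equiv0$ is the
counterpart of the transfer index of Zhang et al.\
\cite[Section~V]{Zhang}, who ask whether an output changes at all rather
than at which order it jumps.
\end{remark}

\section{Examples and Discussion}\label{sec:examples}

The first example tests the constant in \eqref{eq:main}. The other two
illustrate Theorem~\ref{thm:general}.

\begin{example}[Two Integrators]\label{ex:two}
Take two nodes and the single link $(\nu_1,\nu_2)$, with $g_{21}=1$,
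$A=0$, $B=C=1$, $\Gamma=2$, zero inputs and $x_1\equiv1$. Then
$\dot y_2$ equals $2$ before the link fails and $0$ afterwards, so
$\Delta_{2,1}(t_f)=-2$. Here $r=1$, $\delta=0$ and $Q=2$, and
\eqref{eq:main} gives $-2$. The printed expression in
Remark~\ref{rem:corrections} gives $0$. If we make only two of the three
corrections, leaving the sign, the power of $G$ or the extra $\Gamma$ as
printed, we obtain $2$, $0$ or $-4$, respectively.
\end{example}

\begin{example}[A Laplacian Cycle]
Consider the five-node directed cycle of \cite{RP}, in which
$\dot x_q=x_{q-1}-x_q$ with indices modulo $5$. Thus $A=0$,
$B=C=\Gamma=1$, and $G$ is the negative of the Laplacian. The loss of
$(\nu_1,\nu_2)$ sets the whole second row of $G$ to zero, so
$E=\be_2(\be_2-\be_1)^T$. For $p=3$ we find $n=1$ and $T(s)=s^{-2}$.
Theorem~\ref{thm:general} gives $\Delta_{3,1}(t_f)=0$ and
$\Delta_{3,2}(t_f)=x_2(t_f)-x_1(t_f)$, as can be checked from
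$\ddot x_3=\dot x_2-\dot x_3$.
\end{example}

\begin{example}[A Late First Jump]
Let $G$ be binary, let the inputs be zero, and take $B=C=I_2$ and
\[
A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
\]
Then $r=1$ and
\[
[H(s)\Gamma]^{\delta+1}
=s^{-2\delta}\begin{pmatrix}0&s^{-1}\\0&s^{-2}\end{pmatrix}.
\]
For a single failure at a finite distance $\delta\ge1$ we get $Q=0$, and
no jump occurs below the order $\rho=2\delta+1$. Hence a detection rule
that expects a jump at the order $(\delta+1)r$, as in
\cite[Corollary~1]{RP}, needs the additional assumption that
\eqref{eq:main} is nonzero.
\end{example}

\section{Conclusions}\label{sec:conc}

Seen from one sensor, a network of identical LTI agents is a cascade
whose stages are weighted sums of the states. For sufficiently smooth
inputs, this reduces the corrected jump formula of Rahimian and Preciado
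to a relative degree computation for a single system, and it covers
general changes of the weights as well. The reduction uses the fact that
the agents are identical, and it does not apply as written to
heterogeneous networks.

\appendices
\section{Proofs}

\subsection{Lemma~\ref{lem:markov}: Input Jumps and Relative Degree}

For large $|s|$ we have $T(s)=\sum_{l\ge0}LF^lK\,s^{-l-1}$. The
assumption $T(s)=O(s^{-k})$ therefore gives $LF^lK=0$ for $l<k-1$, and
$\lim_{s\to\infty}s^kT(s)=LF^{k-1}K$. Differentiate $\by=L\bxi$
repeatedly for $t\neq t_f$, substituting \eqref{eq:single} each time.
The coefficient of $\bu$ vanishes in the first $k-1$ steps, so
\[
\by^{(k)}=LF^k\bxi+LF^{k-1}K\bu+\sum_{l=0}^{k-1}LF^{k-1-l}\bv^{(l)}.
\]
Every term on the right except the one containing $\bu$ is continuous at
$t_f$. Taking jumps proves the lemma. \hfill$\blacksquare$

\subsection{Theorem~\ref{thm:main}: Jump Formula}\label{app:main}

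Let $k\le(\delta+1)r$. Put $n=\delta$ if $\delta$ is finite, and $n=k$
otherwise. For $l\ge0$ define
\[
\bz_l:=\sum_{q=1}^N[G^l]_{pq}\,\bx_q,\qquad
\bv_l:=\sum_{q=1}^N[G^l]_{pq}\,B\bw_q .
\]
Each $\bz_l$ is continuous, each $\bv_l$ is of class $C^{k-1}$, and
$\by_p=C\bz_0$. Multiply \eqref{eq:faulty} by $[G^l]_{pq}$ and sum over
$q$. Since $\sum_q[G^l]_{pq}g_{qh}=[G^{l+1}]_{ph}$, we obtain
\begin{equation}\label{eq:cascade}
\dot{\bz}_l=A\bz_l
+B\Gamma C\big(\bz_{l+1}-g_{ij}[G^l]_{pi}\,\theta\,\bx_j\big)+\bv_l .
\end{equation}

By \eqref{eq:walk}, the term containing $\theta$ vanishes for $l<n$.
Hence the equations \eqref{eq:cascade} for $l=0,\dots,n$ describe a
series connection of $n+1$ blocks, each with transfer matrix
$(sI-A)^{-1}B\Gamma C$. It has the form \eqref{eq:single}, with state
$\bxi=(\bz_0,\dots,\bz_n)$, additive term $\bv=(\bv_0,\dots,\bv_n)$,
output $\by_p$, and input
\[
\bu:=\bz_{n+1}-g_{ij}[G^n]_{pi}\,\theta\,\bx_j .
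\]
(Lemma~\ref{lem:markov} places no restriction on how $\bu$ depends on
the states.) The transfer matrix from $\bu$ to $\by_p$ is
\[
C\big[(sI-A)^{-1}B\Gamma C\big]^{n+1}=[H(s)\Gamma]^{n+1}C,
\]
which is $O(s^{-(n+1)r})$ and therefore $O(s^{-k})$. As $\bz_{n+1}$ and
$\bx_j$ are continuous, $\jump{\bu}=-g_{ij}[G^n]_{pi}\bx_j(t_f)$.
Lemma~\ref{lem:markov} now gives
\[
\bD_{p,k}(t_f)=-g_{ij}[G^n]_{pi}
\Big(\lim_{s\to\infty}s^k[H(s)\Gamma]^{n+1}\Big)C\bx_j(t_f).
\]
If $k<(\delta+1)r$, then $k<(n+1)r$ and the limit is zero. If
$k=(\delta+1)r$, then $n=\delta$ and the limit is $Q$.
\hfill$\blacksquare$

\subsection{Theorem~\ref{thm:general}: Exact Order of the First Jump}

Define $\bz_l$ and $\bv_l$ as in Appendix~\ref{app:main}. The same
summation gives
\[
\dot{\bz}_l=A\bz_l
+B\Gamma C\Big(\bz_{l+1}+\theta\sum_{h=1}^N[G^lE]_{ph}\bx_h\Big)+\bv_l ,
\]
and the term containing $\theta$ vanishes for $l<n$.

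If $n=\infty$, fix $k\ge1$ and use the stages $l=0,\dots,k$. Their input
$\bz_{k+1}$ is continuous and their transfer matrix is $O(s^{-k})$, so
Lemma~\ref{lem:markov} gives $\bD_{p,k}(t_f)=\mathbf{0}$.

If $n$ is finite, use the stages $l=0,\dots,n$. Their transfer matrix is
$T$, and their input has the jump $\sum_h[G^nE]_{ph}\bx_h(t_f)$.
Lemma~\ref{lem:markov} applies for every $k\ge1$ if $T\equiv0$, and for
$1\le k\le\rho$ otherwise. It yields the stated values of
$\bD_{p,k}(t_f)$.

Finally, let $T\not\equiv0$. The matrix $\lim_{s\to\infty}s^\rho T(s)$
is nonzero by the definition of $\rho$. The linear map
$(\bx_1,\dots,\bx_N)\mapsto\sum_h[G^nE]_{ph}\bx_h$ is onto
$\mathbb{R}^d$, because the $p$-th row of $G^nE$ is nonzero. Their
composition is therefore nonzero, and its kernel is a proper subspace.
\hfill$\blacksquare$

\begin{thebibliography}{12}

\bibitem{RP}
M.~A. Rahimian and V.~M. Preciado, ``Detection and isolation of failures
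in directed networks of LTI systems,'' \emph{IEEE Trans. Control Netw.
Syst.}, vol.~2, no.~2, pp.~183--192, 2015. Statements and numbering
cited here are those of arXiv:1408.3164.

\bibitem{RPagree}
M.~A. Rahimian and V.~M. Preciado, ``Detection and isolation of link
failures under the agreement protocol,'' arXiv:1308.1968, 2013.

\bibitem{RPlinear}
M.~A. Rahimian and V.~M. Preciado, ``Detection and isolation of failures
in linear multi-agent networks,'' arXiv:1309.5540, 2013.

\bibitem{RPint}
M.~A. Rahimian and V.~M. Preciado, ``Failure detection and isolation in
integrator networks,'' arXiv:1409.5401, 2014.

\bibitem{Briegel}
B.~Briegel, D.~Zelazo, M.~B\"urger, and F.~Allg\"ower, ``On the zeros of
consensus networks,'' in \emph{Proc. 50th IEEE Conf. Decision and
Control and European Control Conf.}, 2011.

\bibitem{Herman}
I.~Herman, D.~Martinec, and M.~\v{S}ebek, ``Transfer functions in
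consensus systems with higher-order dynamics and external inputs,''
arXiv:1512.05222, 2015.

\bibitem{ZF}
D.~Zelazo and T.~Faulwasser, ``Differential flatness of nonlinear
consensus networks: A graph-theoretic perspective,'' arXiv:2611.12562,
2026.

\bibitem{Zhang}
Y.~Zhang, Y.~Xia, J.~Zhang, and J.~Shang, ``Generic detectability and
isolability of topology failures in networked linear systems,''
arXiv:2005.04687, 2020.

\bibitem{PC}
L.~M. Pecora and T.~L. Carroll, ``Master stability functions for
synchronized coupled systems,'' \emph{Phys. Rev. Lett.}, vol.~80,
no.~10, pp.~2109--2112, 1998.

\bibitem{FM}
J.~A. Fax and R.~M. Murray, ``Information flow and cooperative control
of vehicle formations,'' \emph{IEEE Trans. Autom. Control}, vol.~49,
no.~9, pp.~1465--1476, 2004.

\bibitem{Kailath}
T.~Kailath, \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{Isidori}
A.~Isidori, \emph{Nonlinear Control Systems}, 3rd~ed. Springer, 1995.

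\end{thebibliography}

\end{document}
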